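# Lenient Learners Need No Unique Optimum: Convergence and Equilibrium Selection in Two-Agent Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenient learners assess an action by the best of $N$ rewards that it obtains with their teammate. Panait, Tuyls and Luke proved that an evolutionary game theory model of such learners reaches the global optimum with high probability for large $N$, provided that the optimum is unique. This paper removes the uniqueness assumption. We prove that in every two-agent coordination game, the same model converges to optimal play with probability $1-O(\ln(N/\delta)/N)$, where $\delta$ is the relative gap between the two highest payoff values and the implied constant depends only on the size of the game. We also identify the optimum that the agents select: it is found by a greedy peeling procedure applied to the initial populations. Lower bounds show that the exponent of $N$ cannot be improved, and that the rate is tight up to a constant factor when $\delta\le 1/N$. Finally, we derive a corresponding guarantee for the model of lenient multiagent Q-learning at low temperatures.

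**Keywords:** multiagent learning, lenience, cooperative coevolution, evolutionary game theory, equilibrium selection, basins of attraction

## 1. Introduction

Agents that learn concurrently may fail to cooperate well even when they share every reward. One reason is that an action belonging to an optimal solution can look poor on average, because it is usually paired with unsuitable actions of the teammate. This pathology is known as relative overgeneralization (Wiegand, 2004). Lenience counters it by having each agent keep only the highest of several rewards observed for an action.

A second difficulty arises when the problem has several optimal solutions. Consider two robots that must carry a table around an obstacle, and suppose that passing on the left is as good as passing on the right. A very lenient robot rates both directions as almost perfect, since each of them succeeds occasionally. Lenience thus discards most of the information that would tell the robot which direction its teammate prefers. It is natural to suspect that lenience removes one pathology at the price of aggravating the other.

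The main formal justification of lenience is Theorem 2 of Panait et al. (2008). It shows that their model of cooperative coevolutionary algorithms (CCEAs) converges to the global optimum with probability tending to one as lenience increases, assuming that the optimum is unique. The authors observed good behavior in one game with two optima, and left open which games with multiple optima are difficult for lenient learners.

This paper shows that, with enough lenience, no such game defeats the model. The guarantee holds for an arbitrary pattern of optimal joint actions, with no change to the model and no tie-breaking device. The fitness differences between competing optimal actions are exponentially small, but their exponents differ. As a consequence, the learners abandon actions in a predictable order until the remaining ones are all compatible.

Section 2 recalls the model and earlier results, and Section 3 describes the order in which actions are abandoned. Section 4 proves the convergence theorem and the lower bounds. Section 5 treats multiagent Q-learning, and Section 6 discusses what remains open.

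## 2. Background

This section presents the model that we analyze and reviews the guarantees known for it and for related learners.

### 2.1 The Lenient Model for Cooperative Coevolutionary Algorithms

A coordination game is given by an $n\times m$ matrix $A=(a_{ij})$. The first agent chooses a row, the second chooses a column, and both receive the corresponding entry. The entries are nonnegative, as fitness proportional selection requires, and we exclude the trivial case of a constant matrix. Rescaling $A$ does not affect the model, so we take the largest entry to be $1$. We write $1-\delta$ for the largest entry below $1$, so that $0<\delta\le1$.

The populations are probability vectors $x$ over the rows and $y$ over the columns. With $N$ collaborators, the fitnesses are

$$u_i=\mathbb E\max_{1\le r\le N}a_{iJ_r},\qquad w_j=\mathbb E\max_{1\le r\le N}a_{I_rj},\tag{1}$$

where the $I_r$ and the $J_r$ are independent samples from $x$ and $y$, respectively. The populations are updated simultaneously:

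$$x_i^{(t+1)}=\frac{u_i^{(t)}x_i^{(t)}}{\sum_l u_l^{(t)}x_l^{(t)}},\qquad y_j^{(t+1)}=\frac{w_j^{(t)}y_j^{(t)}}{\sum_l w_l^{(t)}y_l^{(t)}}.\tag{2}$$

These are Equations 18–21 of Panait et al. (2008), who write the expectations in closed form. Initial populations always have positive coordinates. *Random initialization* means that they are independent and uniformly distributed on their simplexes.

We call a pair of populations *optimal* if the probability of suboptimal play,

$$\Psi(x,y)=\sum_{i,j:\ a_{ij}<1}x_iy_j,$$

is zero. When the optimum is unique, this means that both populations are concentrated on it. In general mixed populations must be allowed, since two identical rows keep their relative proportions forever.

### 2.2 Earlier Convergence Guarantees

The theorem of Panait et al. (2008) states that if $A$ has a unique largest entry, then for every $\varepsilon>0$ and all sufficiently large $N$, the randomly initialized model converges to it with probability greater than $1-\varepsilon$. The proof shows that the two optimal actions are the fittest in their populations at every generation. With several optima this argument is unavailable, because the fittest row and the fittest column may be incompatible. Panait (2010) develops the analysis further, to our knowledge still under the uniqueness assumption.

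Miscoordination between optima has been addressed mostly through algorithm design. Lauer and Riedmiller (2000) equip optimistic learners with a rule that retains the first optimal action found, and Wei and Luke (2016) study the issue experimentally for lenient learners. Zhang et al. (2025) and Li (2026) analyze a different form of optimism, based on exponential averages of rewards. Duan et al. (2023) obtain global guarantees for a different model of coevolution on convex objectives.

Without lenience, replicator dynamics reach a pure Nash equilibrium from almost every starting point in generic coordination games (Mehta et al., 2015), and basins of attraction can be estimated (Panageas and Piliouras, 2016; Hirota, 2026). The equilibrium reached may be suboptimal. We know of no earlier guarantee of optimality for Equations 1–2 that covers all payoff matrices.

## 3. Lenient Learners and Multiple Optima

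We treat rows and columns together as *actions*. Row $i$ and column $j$ are *partners* if $a_{ij}=1$. Two actions of the same agent are never partners. For an action $v$, let $O(v)$ be the set of all actions of the other agent, and let $M(v)\subseteq O(v)$ contain those that are not partners of $v$.

Given nonnegative weights $z$ on the actions, write $z(S)=\sum_{v\in S}z_v$. The *miss probability* of $v$ is

$$p_v(z)=\frac{z(M(v))}{z(O(v))}.$$

When $z=(x,y)$, all $N$ collaborators of $v$ lie in $M(v)$ with probability $p_v(z)^N$. In that event the best reward lies in $[0,1-\delta]$, and otherwise it equals $1$. Therefore

$$\delta\,p_v(z)^N\le 1-(\text{fitness of }v)\le p_v(z)^N.\tag{3}$$

For large $N$, the action with the highest miss probability loses weight much faster than the others. This suggests the following procedure.

For a set $W$ containing actions of both agents, let $p^W_v$ be the miss probability computed from the initial populations after setting all weights outside $W$ to zero. Call such a set *coordinated* if each of its rows is a partner of each of its columns. Call two actions *twins in $W$* if they belong to the same agent and have the same partners in $W$.

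**Definition 1** *Let $W_1$ be the set of actions that have a partner, and let $k=|W_1|\ge2$. The peeling procedure repeats the following stage while $W_s$ is not coordinated. Let $D_s$ be the set of actions $v\in W_s$ that maximize $p_v^{W_s}$. If $D_s$ consists of twins in $W_s$, put $W_{s+1}=W_s\setminus D_s$. Otherwise declare a tie and stop.*

This is a weighted, bipartite variant of the minimum-degree deletion used to find dense subgraphs (Asahiro et al., 2000; Charikar, 2000). We use it only as a tool of analysis.

**Lemma 1** *Every set $W_s$ produced by peeling contains a pair of partners, and its actions with no partner in $W_s$ all belong to one agent. In particular, if there is no tie, peeling ends at a coordinated set $W^\star=W_{L+1}$ with $L\le k-2$.*

**Proof** Both properties hold for $W_1$. Suppose that they hold for $W_s$, and that $D_s$ consists of twin rows; the case of columns is symmetric. The common miss probability of these rows is positive, because $W_s$ is not coordinated.

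If it equals $1$, the removed rows have no partners in $W_s$, and every pair of partners survives. If it is below $1$, every action of $W_s$ has a partner in $W_s$. Some column of $W_s$ is a partner of no row in $D_s$, and this column survives together with its partners.

Finally, a row of $W_s$ with no partner in $W_{s+1}$ has none in $W_s$. Its miss probability is then $1$, so it lies in $D_s$. Hence every row of $W_{s+1}$ has a partner in $W_{s+1}$. ■

We write $x^\star$ and $y^\star$ for the initial populations conditioned on $W^\star$.

As an illustration, consider the benchmarks of Claus and Boutilier (1998). Climb has a unique optimum, so $W_1$ is already coordinated. Penalty, after shifting and rescaling, is

$$\begin{bmatrix}1&0.5&0\\0.5&0.6&0.5\\0&0.5&1\end{bmatrix}.$$

For initial populations $x,y$, put $\xi=x_1/(x_1+x_3)$ and $\zeta=y_1/(y_1+y_3)$. Within $W_1$, rows 1 and 3 have miss probabilities $1-\zeta$ and $\zeta$, while columns 1 and 3 have $1-\xi$ and $\xi$. Peeling removes the action with the largest of these four values, and then its partner. Apart from ties, it selects $(1,1)$ when $x_1y_1>x_3y_3$ and $(3,3)$ when $x_1y_1<x_3y_3$.

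The procedure assumes that one group of actions disappears before the next begins to decline. The learners do not behave so neatly: as a row declines, its partners become worse and may decline along with it. The next section shows that this overlap does not change the outcome.

## 4. Convergence of Cooperative Coevolutionary Algorithms

As is customary for multiplicative updates (Arora et al., 2012), we work with unnormalized weights. We also include a step size, which will be needed in Section 5.

**Definition 2** *A lenient process with step $h\in(0,1]$ is a sequence of weights with $z^{(0)}=(x^{(0)},y^{(0)})$ and*

$$z_v^{(t+1)}=\bigl(1-\ell_v^{(t)}\bigr)z_v^{(t)},\qquad \delta h\,p_v(z^{(t)})^N\le\ell_v^{(t)}\le h\,p_v(z^{(t)})^N.\tag{4}$$

*Its populations are obtained by normalizing the weights of each agent.*

Weights never increase, so the total weight of each agent is at most $1$. Two partners with positive weights keep positive weights, so all ratios are defined. By Equation 3, the model in Equations 1–2 gives the populations of a lenient process with $h=1$.

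The convergence proof relies on two lemmas. The first shows that random initial populations are rarely close to a tie.

**Definition 3** *For $0<\gamma\le1$, the initial populations are $\gamma$-separated if $z_v^{(0)}\ge\gamma$ for all $v\in W_1$, peeling has no tie, and*

$$p_v^{W_s}\le e^{-\gamma}p_d^{W_s}\qquad\text{for all }s\le L,\ d\in D_s,\ v\in W_{s+1}.\tag{5}$$

**Lemma 2** *Under random initialization, the populations fail to be $\gamma$-separated with probability at most $\bigl(k(n+m)+2^{k+1}k^3\bigr)\gamma$.*

**Proof** We have $P(x_i^{(0)}<\gamma)\le(n-1)\gamma$, and similarly for columns. Thus some action of $W_1$ has weight below $\gamma$ with probability at most $k(n+m)\gamma$.

Consider a set $W\subseteq W_1$ containing actions of both agents, and two actions $b,c\in W$. Call this choice *relevant* if $b$ and $c$ are not twins in $W$, and $p_b^W,p_c^W$ are positive and not both equal to $1$. Relevance depends only on $A$. We claim that for each relevant choice,

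$$P\bigl(|\ln p_b^W-\ln p_c^W|<\gamma\bigr)\le3k\gamma.\tag{6}$$

Represent each population by independent standard exponential variables divided by their sum (Devroye, 1986), and note that $e^\gamma-e^{-\gamma}\le3\gamma$.

Suppose that $b$ and $c$ belong to the same agent. After exchanging them if necessary, there is an action $j\in W$ in $M(b)\setminus M(c)$. Condition on all the exponential variables except that of $j$. The event in Equation 6 confines this variable to an interval of length at most $3\gamma S$, where $S$ is the sum of the variables over $M(c)\cap W$. The exponential density is at most $1$ and $\mathbb ES\le k$, which gives the claim.

If $b$ and $c$ belong to different agents, then $p_b^W$ and $p_c^W$ are independent. One of them has a Beta distribution with positive integer parameters summing to at most $k$, and hence has density at most $k$. Given the other, the event confines it to an interval of length at most $3\gamma$. The claim follows again.

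There are at most $2^kk^2/2$ relevant choices, so the events in Equation 6 have total probability at most $2^{k+1}k^3\gamma$. Suppose that none occurs. At any stage $s$, let $d\in D_s$, and let $v\in W_s$ not be a twin of $d$. By Lemma 1, their miss probabilities are not both $1$. Hence either $p_v^{W_s}=0$ or the choice is relevant, and in both cases $p_v^{W_s}\le e^{-\gamma}p_d^{W_s}$. Twins of $d$ lie in $D_s$. So there is no tie, and Equation 5 holds. ■

The second lemma handles the overlap between stages. Fix $\gamma$-separated initial populations, and put

$$\eta=\gamma/k,\qquad \mu_s=\gamma-(s-1)\eta .$$

Note that $\eta\le1/2$, and that $\mu_s\ge\eta$ for $s\le L+1$.

A *configuration* is a triple $(s,U,\hat z)$ with $1\le s\le L+1$ and $U\subseteq W_1\setminus W_s$, where the weights satisfy $\hat z=z^{(0)}$ on $W_s$, $0\le\hat z\le z^{(0)}$ on $U$, and $\hat z=0$ elsewhere. It describes an idealized state in which $W_s$ is untouched and $U$ is in decline. Write $q_v=p_v(\hat z)$. The configuration is *orderly* if:

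- **(O1)** Members of $U$ that belong to different agents are partners. Members of $U$ that belong to the same agent have the same partners in $W_s$.
- **(O2)** $q_b\ge\gamma$ for all $b\in U$.
- **(O3)** $q_v\le e^{-\mu_s}q_b$ whenever $b\in U$ and $v\in W_s$ are not partners. This includes the case where they belong to the same agent.

An action $v\in W_s$ is *shielded* by $b\in U$ if $q_v\le e^{-\eta}q_b$.

**Lemma 3** *Let $(s,U,\hat z)$ be an orderly configuration.*

*(a) It remains orderly if weights in $U$ are lowered, and if actions of weight zero are then dropped from $U$.*

*(b) If $(s,U)\ne(L+1,\emptyset)$ and some action of $W_s$ is shielded by no member of $U$, then $s\le L$ and $(s+1,U\cup D_s,\hat z)$ is orderly.*

**Proof** (a) Let $b\in U$, and assume by symmetry that $b$ is a row. By (O1), $M(b)$ is disjoint from $U$. Thus $\hat z(M(b))$ is unchanged while $\hat z(O(b))$ does not increase. So $q_b$ does not decrease, which preserves (O2).

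If $v\in W_s$ is a row, then $q_v/q_b=\hat z(M(v))/\hat z(M(b))$ does not increase. If $v\in W_s$ is a column that is not a partner of $b$, then by (O1) it has no partner in $U$. The total weight of its partners is unchanged, so $1-q_v$ does not decrease. In both cases (O3) is preserved. Condition (O1) does not involve weights, and dropping actions from $U$ only removes requirements.

(b) Suppose first that $U=\emptyset$. Then $s\le L$ and $q=p^{W_s}$. Condition (O1) holds for the new configuration because $D_s$ consists of twins, and (O3) follows from Equation 5. For $d\in D_s$ we have $p_d^{W_s}>0$, so $M(d)$ contains an action of $W_s$. This gives $q_d\ge\gamma$, which is (O2).

Now suppose that $U\ne\emptyset$, and let $v\in W_s$ be unshielded. By (O3) and $\mu_s\ge\eta$, it is a partner of every member of $U$. We may therefore assume that $U$ consists of rows and that $v$ is a column.

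Let $F$ be the set of columns in $W_s$ that are partners of all rows in $U$, so that $v\in F$. By (O1), the other columns of $W_s$ have no partner in $U$. Let $\kappa\in(0,1]$ be the fraction of the total row weight of $\hat z$ that lies in $W_s$. For $c\in W_s$,

$$q_c=\begin{cases}\kappa\,p_c^{W_s}&\text{if }c\in F,\\ 1-\kappa\,(1-p_c^{W_s})&\text{if }c\text{ is a column outside }F,\\ p_c^{W_s}&\text{if }c\text{ is a row.}\end{cases}\tag{7}$$

Fix $b\in U$. Since $v$ is unshielded, $p_v^{W_s}\ge q_v>e^{-\eta}q_b>0$. Hence $W_s$ is not coordinated, and $s\le L$. For every $c\in W_s\setminus F$, Equation 7 and (O3) give

$$p_c^{W_s}\le q_c\le e^{-\mu_s}q_b<e^{-\mu_{s+1}}q_v\le p_v^{W_s}.\tag{8}$$

It follows that $D_s\subseteq F$. As $D_s$ consists of twins, (O1) holds for $U\cup D_s$. Condition (O2) for $D_s$ follows as in the first case.

For the old members of $U$, (O3) persists because $\mu_{s+1}<\mu_s$. It remains to check (O3) for $d\in D_s$ and $c\in W_{s+1}$. If $c\in F$, Equations 5 and 7 give $q_c\le e^{-\gamma}q_d$. If $c\notin F$, we use $q_v\le q_d$, which follows from Equation 7. Equation 8 then gives $q_c\le e^{-\mu_{s+1}}q_d$. ■

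Lemma 3 says that, however quickly the declining actions lose weight, the next actions to join them are those prescribed by peeling. We now show that a lenient process stays close to orderly configurations.

**Theorem 1** *Suppose that the initial populations are $\gamma$-separated and that*

$$N\ge\frac{8k}{\gamma}\ln\frac{4k}{\gamma\delta}.\tag{9}$$

*Then every lenient process satisfies $z_v^{(t)}\ge\gamma/2$ for all $v\in W^\star$ and all $t$. Its populations converge to an optimal pair $(x^\infty,y^\infty)$ with $\|x^\infty-x^\star\|_1\le\gamma$ and $\|y^\infty-y^\star\|_1\le\gamma$.*

**Proof** Put

$$\sigma=\frac{\eta}{16},\qquad T=\ln\frac1{\sigma\gamma^2},\qquad\omega=\frac{e^{-N\eta/2}}{\delta}.$$

Equation 9 gives $\omega\le\gamma^4/(256k^4)$. Also $T+1\le e^T=16k/\gamma^3$. Hence

$$k(T+1)\omega\le\sigma\le1/32.\tag{10}$$

Let $\Lambda_v(t)=\sum_{t'<t}\ell_v^{(t')}$ be the cumulative loss of $v$. Then

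$$\bigl(1-\Lambda_v(t)\bigr)z_v^{(0)}\le z_v^{(t)}\le e^{-\Lambda_v(t)}z_v^{(0)}.$$

Call $v$ *spent* at time $t$ if $\Lambda_v(t)\ge T$. The spent actions of either agent have total weight at most $e^{-T}=\sigma\gamma^2$. Since each loss is at most $1$, the losses that an action incurs at times when it is not yet spent sum to at most $T+1$.

*Step 1: actions without partners.* Let $t_0=\lceil T/(\delta h)\rceil$. Actions outside $W_1$ have miss probability $1$, so they are spent at time $t_0$. We show by induction that

$$\Lambda_v(t)\le(T+1)\omega\qquad\text{for }v\in W_1,\ t\le t_0.\tag{11}$$

At any time when this bound holds, each $v\in W_1$ has a partner of weight at least $(1-\sigma)\gamma\ge\gamma/2$. Its loss at that time is at most $h(1-\gamma/2)^N\le h\delta\omega$. A sum of at most $t_0$ such losses is at most $(T+1)\omega$, which completes the induction.

*Step 2: peeling.* We attach a configuration to each time $t\ge t_0$, starting from the orderly configuration with $s=1$ and $U=\emptyset$. To *refresh* a configuration at time $t$, set $\hat z_b=z_b^{(t)}$ for every unspent $b\in U$; set $\hat z_b=0$ for every spent $b\in U$ and drop it from $U$.

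At each time we first refresh. Then, for as long as the hypothesis of Lemma 3(b) holds, we advance as in that lemma and refresh again. This loop terminates because $s$ increases. By Lemma 3, all these configurations are orderly. After each refresh, the members of $U$ are unspent and all actions outside $W_s\cup U$ are spent.

Write $s(t)$ for the stage reached at time $t$. Let $t_1\le\infty$ be the first time at which we reach $(s,U)=(L+1,\emptyset)$. At each time $t_0\le t<t_1$, every action of $W_{s(t)}$ is shielded. We claim that

$$\Lambda_v(t)\le\sigma\qquad\text{for all finite }t\in[t_0,t_1]\text{ and }v\in W_{s(t)}.\tag{12}$$

Consider a time $t<t_1$ at which Equation 12 holds. Every set $S$ of actions of one agent satisfies

$$(1-\sigma)\hat z(S)\le z^{(t)}(S)\le\hat z(S)+\sigma\gamma^2.$$

Each agent has total $\hat z$-weight at least $\gamma$. Therefore, for every action $c$,

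$$\frac{1-\sigma}{1+\sigma}\,q_c\le p_c(z^{(t)})\le\frac{q_c+\sigma\gamma}{1-\sigma}.\tag{13}$$

If $b$ shields $v$, then Equation 13 and (O2) give

$$\frac{p_v(z^{(t)})}{p_b(z^{(t)})}\le\frac{(e^{-\eta}+\sigma)(1+\sigma)}{(1-\sigma)^2}\le e^{-\eta+7\sigma}\le e^{-\eta/2}.$$

Here we used $e^\eta\le2$ and $(1-\sigma)^{-1}\le e^{2\sigma}$. By Equation 4,

$$\ell_v^{(t)}\le\omega\,\ell_b^{(t)}.\tag{14}$$

We can now prove Equation 12 by induction. It holds at $t_0$ by Equation 11. Suppose that it holds at all times in $[t_0,t)$, and let $v\in W_{s(t)}$. At each of these earlier times, $v$ satisfied Equation 14 for some $b\in W_1\setminus W^\star$ that was not yet spent. There are at most $k-2$ such actions, and each contributes at most $\omega(T+1)$ in total. Adding Equation 11 and using Equation 10, we obtain $\Lambda_v(t)\le(k-1)(T+1)\omega\le\sigma$.

The time $t_1$ is finite. Indeed, at each time in $[t_0,t_1)$ the set $U$ is nonempty. By (O2) and Equation 13, each of its members incurs a loss of at least $\delta h(\gamma/2)^N$. The losses of unspent actions have a finite sum, so this can happen only finitely often.

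*Step 3: the survivors keep their weight.* At time $t_1$, all actions outside $W^\star$ are spent, and $\Lambda_v(t_1)\le\sigma$ on $W^\star$. We show by induction that $\Lambda_v(t)\le2\sigma$ for all $v\in W^\star$ and all $t\ge t_1$.

Fix $v\in W^\star$, and let $P_t=z^{(t)}(M(v))$. Since $W^\star$ is coordinated, it is disjoint from $M(v)$, and so $P_t\le\sigma\gamma^2$. At any time when the inductive bound holds, every action of $W^\star$ has weight at least $\gamma/2$. This has two consequences. First, $p_v(z^{(t)})\le2P_t/\gamma$. Second, every $c\in M(v)$ has $v\in M(c)$, and therefore $p_c(z^{(t)})\ge\gamma/2$. The latter implies

$$P_t-P_{t+1}\ge\delta h(\gamma/2)^NP_t.$$

Combining the two estimates,

$$\ell_v^{(t)}\le h\Bigl(\frac{2P_t}{\gamma}\Bigr)^N\le h(2\sigma\gamma)^N\frac{P_t}{\sigma\gamma^2}\le\frac{(4\sigma)^N}{\delta}\cdot\frac{P_t-P_{t+1}}{\sigma\gamma^2}.$$

These bounds telescope to at most $(4\sigma)^N/\delta\le\omega\le\sigma$, which completes the induction. As weights never increase, $z_v^{(t)}\ge(1-2\sigma)z_v^{(0)}\ge\gamma/2$ on $W^\star$ at all times.

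*Step 4: the limit.* The weights decrease to a limit $z^\infty$, in which both agents have positive total weight. Hence the populations converge.

Suppose that $a_{ij}<1$ and that column $j$ has $z_j^\infty>0$. Then row $i$ incurs a loss of at least $\delta h(z_j^\infty)^N$ at every time, so $z_i^\infty=0$. The limit is therefore optimal.

Finally, the rows of $W^\star$ have initial weight at least $\gamma$, and the other rows have final total weight at most $\sigma\gamma^2$. Each row $i\in W^\star$ thus satisfies

$$x_i^\infty\ge\frac{1-2\sigma}{1+\sigma}\,x_i^\star\ge(1-3\sigma)x_i^\star.$$

It follows that $\|x^\infty-x^\star\|_1\le6\sigma\le\gamma$. The same argument applies to the columns. ■

Combining this result with Lemma 2 yields the main theorem.

**Theorem 2** *Let $A$ be any payoff matrix as in Section 2.1, with any number of global optima, and let $C=8k^2(n+m)+2^{k+4}k^4$. For every $N\ge2$, with probability at least*

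$$1-C\,\frac{\ln(N/\delta)}{N},$$

*the randomly initialized CCEA model in Equations 1–2 converges to an optimal pair of populations, and these lie within $\ell_1$-distance $8k\ln(N/\delta)/N$ of the populations $x^\star$ and $y^\star$ selected by peeling. In particular, for $0<\varepsilon<1$, the probability of failure is at most $\varepsilon$ whenever*

$$N\ge N_\varepsilon=\frac{2C}{\varepsilon}\ln\frac{2C}{\varepsilon\delta}.$$

**Proof** Let $\gamma=8k\ln(N/\delta)/N$. If $\gamma>1$, the probability bound is vacuous. Otherwise, $4k/\gamma=N/(2\ln(N/\delta))\le N$, so Equation 9 holds. The first statement follows from Lemma 2 and Theorem 1.

For the second, put $K=C/\varepsilon$. Since $\ln N\le N/(2K)+\ln(2K)$, every $N\ge N_\varepsilon$ satisfies $K\ln(N/\delta)\le N/2+K\ln(2K/\delta)\le N$. ■

The theorem of Panait et al. (2008) corresponds to the case $k=2$. Note that $x^\star$ and $y^\star$ do not depend on the values of the suboptimal payoffs. In the limit of high lenience, the penalties surrounding an optimum have no influence on whether it is selected.

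Note also that the proof uses the fitnesses only through Equation 3. Theorem 2 therefore remains valid if suboptimal joint actions yield random rewards in $[0,1-\delta]$, even with different distributions for the two agents.

### 4.1 Basins of Attraction of Suboptimal Solutions

We next ask whether fewer collaborators could suffice. The following game shows that the dependence on $N$ and $\delta$ in Theorem 2 is close to the best possible.

**Theorem 3** *For $0<\delta<1$, let $\pi(N,\delta)$ be the probability that the randomly initialized CCEA model converges to the suboptimal joint action $(2,2)$ in the game*

$$\begin{bmatrix}1&0\\0&1-\delta\end{bmatrix}.$$

*(a) For each $\delta$ there is a constant $c_\delta$ such that $\pi(N,\delta)\ge N^{-1}e^{-c_\delta\sqrt{\ln N}}$ for all $N\ge2$.*

*(b) There is an absolute constant $N_0$ such that $\pi(N,\delta)\ge\frac1{36}\min\{1,\ln(1/\delta)/N\}$ whenever $N\ge N_0$ and $\delta\le1/N$.*

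**Proof** In terms of the odds $X=x_1/x_2$ and $Y=y_1/y_2$, the model is $X_{t+1}=X_tf(Y_t)$ and $Y_{t+1}=Y_tf(X_t)$, where

$$f(Y)=\frac{1-(1+Y)^{-N}}{(1-\delta)\bigl(1-(Y/(1+Y))^N\bigr)}.$$

With $B=2/(1-\delta)>2$, we have $f(Y)\le B\min\{1,NY\}$ for $Y\le1$. Once both odds are at most $1/(2BN)$, they shrink by a factor of at least two in every generation, and the model converges to $(2,2)$. The initial odds are independent, and each is at most $r$ with probability $r/(1+r)$.

(a) Let $R=\lceil\sqrt{\ln(2BN)/\ln B}\,\rceil$. Suppose that $X_0\le1$ and $Y_0\le B^{-2R-1}/N$. By induction, for $t\le R$,

$$X_t\le B^{-Rt},\qquad Y_t\le B^{t-2R-1}/N.$$

At time $R$, both odds are at most $1/(2BN)$. These initial conditions have probability at least $B^{-2R-1}/(4N)$, which proves (a).

(b) Let $H=\min\{\ln(1/\delta),N\}$, so that $H\ge\ln N$ and $\delta\le e^{-H}$. Throughout, $N$ exceeds a sufficiently large absolute constant; in particular $B\le4$.

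On $[0,1/3]$, the denominator of $f$ is at least $(1-e^{-H})^2\ge\exp(-4e^{-H})$. On $[0,H/(4N)]$, the numerator is at most $1-e^{-H/4}$. Hence

$$f\le\exp(4e^{-H})\ \text{ on }[0,1/3],\qquad f\le\exp\bigl(-\tfrac12e^{-H/4}\bigr)\ \text{ on }[0,H/(4N)].$$

Suppose that $X_0\le1/3$ and $Y_0\le H/(8N)$, an event of probability at least $H/(36N)$. Let $R=\lceil e^{H/2}\rceil$. Since $\exp(4Re^{-H})\le2$, induction shows that $X_t$ decreases and $Y_t\le H/(4N)$ up to time $R$. Moreover,

$$X_R\le\exp\bigl(-\tfrac12e^{H/4}\bigr)\le\exp\bigl(-\tfrac12N^{1/4}\bigr)\le\frac1{8N}.$$

From then on $f(X_t)\le1/2$, and both odds decrease geometrically to zero. ■

Part (a) shows that the exponent of $N$ in Theorem 2 cannot be improved, even for one fixed game. When $\delta\le1/N$ we have $\ln(N/\delta)\le2\ln(1/\delta)$, so part (b) matches Theorem 2 up to a constant factor in that range.

## 5. Convergence of Lenient Multiagent Q-Learning

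Panait et al. (2008) also model lenient Q-learning, with learning rate $\alpha$ and temperature $\tau>0$, and they examine its basins of attraction numerically. Bloembergen et al. (2011) propose a frequency-adjusted algorithm that follows this model. After rescaling time by $\alpha/\tau$, the equations are

$$\frac{dx_i}{dt}=x_i\Bigl(u_i-\sum_lx_lu_l\Bigr)+\tau x_i\sum_lx_l\ln\frac{x_l}{x_i},\tag{15}$$

together with the symmetric equations for $y$, where the utilities are given by Equation 1. They imply

$$\frac{d}{dt}\ln\frac{x_l}{x_i}=u_l-u_i-\tau\ln\frac{x_l}{x_i},\tag{16}$$

so solutions exist and have positive coordinates at all times. Exploration never stops at a positive temperature, and the appropriate goal is to make $\Psi$ small.

**Theorem 4** *Let $A$ and $C$ be as in Theorem 2.*

*(a) For every $N\ge2$, with probability at least $1-C\ln(N/\delta)/N$ under random initialization,*

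$$\lim_{\tau\to0}\ \limsup_{t\to\infty}\Psi(x(t),y(t))=0.$$

*(b) Suppose that $W_1$ is not coordinated. For every $\tau>0$ and all sufficiently large $N$, every solution satisfies $\liminf_{t\to\infty}\Psi(x(t),y(t))\ge1/(4nm)$.*

**Proof** (a) Take $\gamma$ as in the proof of Theorem 2, and assume that the initial populations are $\gamma$-separated. Let $\lambda_v(z)$ be one minus the utility of $v$ at the populations obtained by normalizing $z$. For $\tau=0$, the solution of Equation 15 is the normalization of the solution of $dz_v/dt=-\lambda_v(z)z_v$.

By Equation 3, the Euler approximation of this system with step $h\le1$ is a lenient process. The vector field is smooth on the positive orthant, and $z_v(t)\ge e^{-t}z_v(0)$, so these approximations converge on bounded time intervals as $h\to0$. Theorem 1 thus gives $z_v(t)\ge\gamma/2$ on $W^\star$ for all $t$. As in Step 4 of its proof, the weights decrease to a limit whose normalization is optimal. Hence $\Psi\to0$ when $\tau=0$.

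Now let $\tau>0$ and $z=(x,y)$. The coefficient of $\tau$ in Equation 15 is bounded on the simplex. Since $\Psi=\sum_ix_ip_i(z)=\sum_jy_jp_j(z)$, differentiation gives

$$\frac{d\Psi}{dt}\le\sum_vz_v\lambda_v(z)\bigl(\Psi-p_v(z)\bigr)+C'\tau,$$

where $C'$ depends only on $n$ and $m$. By Equation 3, the positive terms of the sum total at most $2\Psi^{N+1}$.

Suppose that $0<\Psi\le1/(4nm)$. Some suboptimal joint action $(i,j)$ has $x_iy_j\ge\Psi/(nm)$, and by symmetry we may assume that $y_j\ge x_i$. Then $p_i(z)\ge y_j\ge\sqrt{\Psi/(nm)}\ge2\Psi$, so the term of row $i$ is at most $-\frac\delta2x_iy_j^{N+1}$. Therefore

$$\frac{d\Psi}{dt}\le2\Psi^{N+1}-\frac\delta2\Bigl(\frac{\Psi}{nm}\Bigr)^{1+N/2}+C'\tau.$$

For every sufficiently small $\varepsilon>0$, the right side is negative at $\Psi=\varepsilon$ once $\tau$ is small enough. Solutions then cannot leave the set $\{\Psi<\varepsilon\}$. The solution for $\tau=0$ enters this set in finite time, and by continuous dependence on $\tau$, so does the solution for every sufficiently small $\tau$. This proves (a).

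(b) Utilities lie in $[0,1]$, so Equation 16 gives $\limsup_t\ln(x_l/x_i)\le1/\tau$, and likewise for $y$. All proportions are thus eventually at least $\theta=e^{-2/\tau}/(n+m)$. From then on, Equation 3 shows that every action of $W_1$ has utility at least $1-(1-\theta)^N$.

Let $N$ be large enough that $(1-\theta)^N\le\tau\ln2$. Equation 16 now gives $\limsup_t\ln(x_l/x_i)\le\ln2$ for every row $i\in W_1$ and every row $l$. Hence $\liminf_tx_i\ge1/(2n)$. Similarly, $\liminf_ty_j\ge1/(2m)$ for every column $j\in W_1$. Since $W_1$ is not coordinated, one such pair $(i,j)$ is suboptimal, and the result follows. ■

## 6. Discussion and Conclusions

Lenience nearly equalizes the fitnesses of competing optimal actions, yet the differences that remain are enough to coordinate two coevolving populations. We proved this for every pattern of optima, gave a nearly tight bound on the probability of failure in terms of $N$ and $\delta$, and described which optimum is selected.

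The analysis also separates the two learning models. Coevolution accumulates arbitrarily small fitness differences, whereas exploration in Q-learning erases them. In a game such as Penalty, increasing lenience at a fixed temperature eventually prevents Q-learners from coordinating, so the temperature must be lowered as lenience grows.

Several questions remain open. The constant $C$ is exponential in the number $k$ of actions that take part in an optimum, because of the union bound in Lemma 2. For fixed $\delta$, our upper and lower bounds differ by a factor $N^{o(1)}$. The theorems concern limits of infinite-population models, and exponentially small fitness differences may call for very long runs and very large populations in practice. Finally, Lemma 3 relies on there being exactly two agents, and we do not know whether Theorem 2 extends to larger teams.
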